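\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{On sharp one-step and multi-step convergence rates of\\ fast greedy block Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two convergence theorems are proved for the fast greedy block Kaczmarz method of Xiao, Yin and Zheng. The first holds for every consistent system. It corrects their estimate, reverses its dependence on the greedy parameter, and has the best possible constant. The second shows that an arbitrarily small variation of the parameter between iterations gives a much stronger guarantee under a restricted isometry condition. For rectangular Gaussian systems with $m$ rows and arbitrary consistent right-hand sides, the bound on the number of iterations per digit falls from order $m$ to $\exp(O((\ln\ln m)^2))$. An explicit example shows that the exponent $(\ln\ln m)^2$ in the second theorem is optimal.
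\end{abstract}

\section{Introduction}\label{sec1}
Consider a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose rows $A^{(1)},\dots,A^{(m)}$ are nonzero, and let $x_*=A^\dagger b$. The Kaczmarz method \cite{K} approximates $x_*$ by projecting onto one equation at a time,
\[
x_{k+1}=x_k+\frac{b^{(i_k)}-A^{(i_k)}x_k}{\|A^{(i_k)}\|_2^2}(A^{(i_k)})^T .
\]
Throughout, $E_k=\|x_k-x_*\|_2^2$, $L=\sigma_{\max}^2(A)$ and $\mu=\sigma_{\min}^2(A)$, where $\sigma_{\min}$ is the smallest nonzero singular value. For $S\subseteq[m]=\{1,\dots,m\}$, $A_S$ denotes the corresponding row submatrix.

Strohmer and Vershynin \cite{SV} showed that a random choice of $i_k$ contracts $E_k$ in expectation by the factor $1-\mu/\|A\|_F^2$. Bai and Wu \cite{BW} introduced a greedy randomized choice. For a refinement of it, Su, Han, Zeng and Xie \cite{SHZX} obtained the deterministic factor $1-\mu/(\|A\|_F^2-\min_i\|A^{(i)}\|_2^2)$ from the second step on. A multi-step analysis of greedy single-row selection is given in \cite{Nutini}, and bounds depending on the shape of the residual are given in \cite{HM}.

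Block methods \cite{Elfving,NT} use several equations in each step, and averaging \cite{Necoara} removes the need for a pseudoinverse. Niu and Zheng \cite{NZ} formed the block from all rows whose scaled residual reaches a threshold, and Chen and Huang \cite{CH} combined such blocks with averaging. The fast greedy block Kaczmarz (FGBK) method of Xiao, Yin and Zheng \cite{XYZ} is of this type. Its threshold depends on a greedy parameter $\eta\in(0,1]$ and on the weights $w_i=\|A^{(i)}\|_p$, where $p\in[1,\infty)$. Nonlinear versions appear in \cite{LBXL}. In sparse approximation the same rule is called stagewise weak selection \cite{BD}, and it has been studied there under restricted isometry assumptions \cite{HV}.

Write $W(S)=\sum_{i\in S}w_i^2$ and $W=W([m])$, and let $\tau_k$ be the $k$-th block. Theorem 2.1 of \cite{XYZ} asserts that
\begin{equation}\label{eq:old}
E_{k+1}\le(1-\beta_k\mu)E_k,\qquad
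\beta_k=\frac{\eta^{2/p}}{W-W(\tau_{k-1})}\cdot\frac{W(\tau_k)}{\sigma_{\max}^2(A_{\tau_k})}.
\end{equation}
The subtraction of $W(\tau_{k-1})$ rests on the claim that an averaged step solves every equation in its block. This claim and \eqref{eq:old} both fail in general (Section \ref{sec3}), but the proof in \cite{XYZ} is valid once that term is deleted. The repaired estimate has two weaknesses. It degenerates as $\eta\to0$, although small values of $\eta$ perform best in the experiments of \cite{XYZ}. Also, like the other published estimates for FGBK known to us, it examines a single step. Since a block may contain only one row, it guarantees nothing better than order $m$ iterations per digit on the Gaussian matrices used in those experiments.

In this work we address both points. Theorem \ref{thm:one} replaces $\beta_k$, under the same hypotheses, by a sharp quantity that grows as $\eta$ decreases. Theorem \ref{thm:multi} analyses many steps together and lets the parameter vary slightly, for instance within $[0.99\eta,\eta]$. If the rows satisfy a restricted isometry condition of order $s$ and have comparable weights, it improves the single-row rate by the factor $s\exp(-O((\ln\ln m)^2))$. For $p=2$ and any matrix whose rows have been randomly rotated, this gives $m^{o(1)}L/\mu$ iterations per digit. Steepest descent and suitable methods with large random blocks \cite{NT,Necoara} already reach rates governed by $L/\mu$. What is new is that such a rate can be guaranteed using only rows whose scaled residual is within a fixed factor of the largest one.

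Section \ref{sec2} recalls the method and proves the two theorems. Section \ref{sec3} contains the counterexample to \eqref{eq:old} and the examples showing sharpness. Section \ref{sec4} concludes.

\section{Convergence of the fast greedy block Kaczmarz method}\label{sec2}
Algorithm \ref{alg} states the method with a parameter $\eta_k$ that may depend on the iteration. The choice $\eta_k\equiv\eta$ is exactly the method of \cite{XYZ}. We always take $x_0$ in the column space of $A^T$, and we put $x_{k+1}=x_k$ if the residual vanishes.

\begin{algorithm}[!htbp]
\caption{The FGBK method}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $p\in[1,\infty)$ and a rule for choosing $\eta_k\in(0,1]$
\For{$k=0,1,2,\dots$}
\State $r_k=b-Ax_k$, \quad $M_k=\max_i|r_k^{(i)}|/w_i$, \quad $t_k=\eta_k^{1/p}M_k$
\State $\tau_k=\{i:\ |r_k^{(i)}|\ge t_kw_i\}$
\State $\xi_k^{(i)}=r_k^{(i)}$ for $i\in\tau_k$, and $\xi_k^{(i)}=0$ otherwise
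\State $x_{k+1}=x_k+\alpha_kA^T\xi_k$, where $\alpha_k=\|\xi_k\|_2^2/\|A^T\xi_k\|_2^2$
\EndFor
\end{algorithmic}
\end{algorithm}

If $r_k\ne0$, then $(A^T\xi_k)^T(x_*-x_k)=\xi_k^Tr_k=\|\xi_k\|_2^2>0$. Hence the step is well defined, and it projects the error orthogonally onto the complement of $A^T\xi_k$. The error stays in the column space of $A^T$. As in \cite{CH,XYZ}, this gives
\begin{equation}\label{eq:basic}
E_k-E_{k+1}=\frac{\|\xi_k\|_2^4}{\|A^T\xi_k\|_2^2}\ge\frac{\|\xi_k\|_2^2}{\sigma_{\max}^2(A_{\tau_k})},
\qquad \|r_k\|_2^2\ge\mu E_k .
\end{equation}
The first theorem uses two further facts: the largest scaled residual is always selected, and every rejected one lies below the threshold.

\begin{theorem}\label{thm:one}
Let $\eta_k\in(0,1]$ be arbitrary, and put
\[
h_k=(\eta_k^{-2/p}-1)\min_iw_i^2,\qquad c_p=\min_i\frac{w_i^2}{\|A^{(i)}\|_2^2}.
\]
Then the iterates of Algorithm \ref{alg} converge to $x_*$. Whenever $r_k\neq0$,
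\begin{equation}\label{eq:one}
E_{k+1}\le(1-\widehat\beta_k\mu)E_k,\qquad
\widehat\beta_k=\frac{W(\tau_k)+h_k}{W+h_k}\cdot\frac1{\sigma_{\max}^2(A_{\tau_k})},
\end{equation}
and
\begin{equation}\label{eq:apriori}
\widehat\beta_k\mu\ \ge\ \frac{W}{W+h_k}\cdot\frac{c_p\,\mu}{W}+\frac{h_k}{W+h_k}\cdot\frac{\mu}{L}.
\end{equation}
\end{theorem}

\begin{proof}
An index $j$ attaining $M_k$ belongs to $\tau_k$ and satisfies
$|r_k^{(j)}|^2=t_k^2\eta_k^{-2/p}w_j^2\ge t_k^2(w_j^2+h_k)$. Therefore
\[
\|\xi_k\|_2^2\ge t_k^2\bigl(W(\tau_k)+h_k\bigr),\qquad
\|r_k-\xi_k\|_2^2\le t_k^2\bigl(W-W(\tau_k)\bigr).
\]
These two vectors have disjoint supports, so
\[
\frac{\|r_k\|_2^2}{\|\xi_k\|_2^2}\le1+\frac{W-W(\tau_k)}{W(\tau_k)+h_k}=\frac{W+h_k}{W(\tau_k)+h_k}.
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:one}. Inequality \eqref{eq:apriori} follows from
$\sigma_{\max}^2(A_{\tau_k})\le\|A_{\tau_k}\|_F^2\le W(\tau_k)/c_p$ and $\sigma_{\max}^2(A_{\tau_k})\le L$.
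Its right-hand side is at least $\mu\min\{c_p/W,1/L\}>0$, which gives convergence.
\end{proof}

For constant $\eta$, the ratio of $\widehat\beta_k$ to the repaired $\beta_k$ is
\[
\eta^{-2/p}\,\frac{1+h_k/W(\tau_k)}{1+h_k/W}\ \ge\ \eta^{-2/p}.
\]
For equal weights and one-row blocks it tends to $\eta^{-4/p}$ as $m\to\infty$. When $p=2$, the bound \eqref{eq:apriori} is a convex combination of $\mu/\|A\|_F^2$ and $\mu/L$, and it increases from the former to the latter as $\eta$ decreases from $1$ to $0$.

Section \ref{sec3} shows that Theorem \ref{thm:one} is sharp for general matrices. To go further, let $m\ge16$ and assume that, for some integer $s\in[1,m]$,
\begin{equation}\label{eq:rip}
\|A_SA_S^T-I\|_2\le\sqrt{|S|/s}\qquad\text{for all }S\subseteq[m]\text{ with }1\le|S|\le s .
\end{equation}
This is a restricted isometry condition \cite{CT} on $A^T$, with the dependence on $|S|$ that random matrices exhibit. Multiplying $A$ and $b$ by a constant does not change the iterates, so it suffices that \eqref{eq:rip} hold after such a scaling. Put $\omega=\max_iw_i/\min_iw_i$.

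The analysis follows the logarithmic thresholds $X_k=\ln t_k$. Define the \emph{parent} $\pi(k)$ of $k\ge0$ to be the largest $j\in[0,k)$ with $X_j\le X_k$, and put $\pi(k)=-1$ if there is none. This makes the iteration indices into a tree whose root $-1$ has depth $0$. We shall use the following property:
\begin{equation}\label{eq:tree}
\text{if $\pi(k)=j$ and $j<l<k$, then $X_l>X_k$ and $l$ is a descendant of $j$.}
\end{equation}
The inequality follows from the definition of $\pi(k)$. It implies $\pi(l)\ge j$, and induction on $l$ gives the second assertion. In particular, the children of a node have distinct values of $X$, and $\pi(k)$ is either $k-1$ or an ancestor of $k-1$.

Fix $\eta\in(0,1]$ and a perturbation size $\delta\in(0,1]$, which may be arbitrarily small. Set
\begin{equation}\label{eq:const}
\begin{gathered}
\Delta=\frac{\delta}{p},\qquad d=\lfloor\log_2\log_2m\rfloor,\qquad
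B=\Bigl\lceil4+\frac{(d+1)\ln m}{\Delta}\Bigr\rceil,\qquad T=8B^d,\\
g=\frac{\Delta}{4T^2},\qquad \varepsilon=\frac{g}{12T},\qquad Q=\frac{16T}{\varepsilon^2}.
\end{gathered}
\end{equation}
We consider two rules for choosing $\eta_k$.
\begin{description}
\item[Random rule.] Take $\eta_k=\eta U_k^{\delta}$, where the $U_k$ are independent and uniform on $(0,1)$. For $\eta=\delta=1$ this simply draws $\eta_k$ uniformly.
\item[Deterministic rule.] Group the iterations into cycles, each numbered from $0$ and having its own tree. Let $X_k$ be the largest integer multiple of $\Delta/(d+1)$ that is at most $\ln(\eta^{1/p}M_k)$ and differs from $X_j$ for every $j\ge0$ that equals $k-1$ or is an ancestor of $k-1$. Take $\eta_k=(e^{X_k}/M_k)^p$. End the cycle after step $k$ if $k$ has depth $d+1$ or $k=T-1$.
\end{description}
The deterministic rule excludes at most $d$ values at any step. Hence it keeps $\eta_k$ in $[e^{-\delta}\eta,\eta]$, and it stores only $O(\ln\ln m)$ numbers. Neither rule uses $s$, $\mu$ or $L$.

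\begin{theorem}\label{thm:multi}
Let $m\ge16$ and let $A$ satisfy \eqref{eq:rip}. Under either rule, for every consistent right-hand side and every $k\ge0$,
\begin{equation}\label{eq:multi}
\Ex E_k\le2\exp\Bigl(-\frac{s}{\omega^2Q}\cdot\frac{\mu}{m}\,k\Bigr)E_0,
\end{equation}
where the expectation is omitted for the deterministic rule. Moreover, for an absolute constant $C$,
\begin{equation}\label{eq:Q}
Q\le\exp\bigl(C\ln\ln m\,(\ln\ln m+\ln(p/\delta))\bigr).
\end{equation}
\end{theorem}

The proof rests on the next lemma, which holds for arbitrary parameters $\eta_k$. When the iteration stagnates, the normalized size of $\xi_k$ is squared in each generation of the tree, unless two thresholds nearly coincide. The tree is therefore shallow. The two rules prevent near coincidences and limit the number of children, so stagnation cannot last long. Step 2 of the proof borrows from compressed sensing the device of splitting a vector into its largest entries and a flat remainder; see, e.g., \cite{NV}.

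\begin{lemma}\label{lem:slow}
Assume \eqref{eq:rip}, let $\eta_k\in(0,1]$ be arbitrary, and put
\[
\gamma=\frac{\varepsilon^2s\mu}{8\omega^2m},\qquad t_*=\frac{\sqrt{\mu E_0}}{2\sqrt m\,\max_iw_i}.
\]
Then $\gamma\le1/2$. If $1\le K\le T$ and $E_K>(1-\gamma)E_0$, the following statements hold.
\begin{enumerate}
\item[(i)] $t_*\le t_k\le\sqrt m\,t_*$ for $0\le k<K$.
\item[(ii)] If $X_k-X_{\pi(k)}\ge2g$ whenever $0\le k<K$ and $\pi(k)\ge0$, then every $k<K$ has depth at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partitioning a set $S$ into parts of size at most $s$ and applying \eqref{eq:rip} gives
\begin{equation}\label{eq:blocknorm}
\sigma_{\max}^2(A_S)\le2\lceil|S|/s\rceil .
\end{equation}
Thus $\mu\le L\le4m/s$ and $\gamma\le\varepsilon^2/2\le1/2$. For a given sequence $(\eta_k)$, rescaling the initial error or all the weights leaves the blocks unchanged and multiplies $t_*$ and all $t_k$ by a common factor. We may therefore assume
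\[
\min_iw_i=1,\qquad \max_i w_i=\omega,\qquad \mu E_0=4\omega^2m,\qquad t_*=1 .
\]
For $k<K$ the hypothesis and \eqref{eq:basic} then give
\begin{equation}\label{eq:slow}
E_k-E_{k+1}<\gamma E_0=\frac{\varepsilon^2s}{2}<\frac s4,\qquad \|r_k\|_2^2\ge\frac{\mu E_0}{2}=2\omega^2m .
\end{equation}

\emph{Step 1: all blocks are small.} If $t_k\le1$, then $\|r_k-\xi_k\|_2^2\le\omega^2m$, so $\|\xi_k\|_2^2\ge m$. By \eqref{eq:basic}, $E_k-E_{k+1}\ge m/L\ge s/4$, contrary to \eqref{eq:slow}. Hence $t_k>1$ and $\|\xi_k\|_2^2\ge t_k^2|\tau_k|>|\tau_k|$. If $|\tau_k|>s$, then $\sigma_{\max}^2(A_{\tau_k})\le4|\tau_k|/s$ by \eqref{eq:blocknorm}, and again $E_k-E_{k+1}\ge s/4$. Hence $|\tau_k|\le s$ and $E_k-E_{k+1}\ge\|\xi_k\|_2^2/2$. With $y_k=\|\xi_k\|_2/\sqrt s$ we obtain
\begin{equation}\label{eq:y}
m^{-1/2}<y_k<\varepsilon,\qquad |\tau_k|\le sy_k^2,\qquad 1<t_k\le\sqrt s\,y_k\le\sqrt m .
\end{equation}
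This proves (i).

\emph{Step 2: a small step nearly deletes the selected entries.} We claim that, for $k<K$,
\begin{equation}\label{eq:split}
r_{k+1}=r_k-\xi_k+u_k+v_k,\qquad \|u_k\|_\infty\le3y_k,\qquad\|v_k\|_2\le3\sqrt s\,y_k^2 .
\end{equation}
We have $r_{k+1}=r_k-\xi_k+f$ with $f=\xi_k-\alpha_kAA^T\xi_k$. Let $q=|\tau_k|$, so that $q\le s/4$. Let $J$ index $q$ entries of $f$ of largest modulus, and let $S=\tau_k\cup J$. Put $G=A_SA_S^T$, and let $\widehat\xi$ be the restriction of $\xi_k$ to $S$. The number $\alpha_k^{-1}$ is the Rayleigh quotient of $G$ at $\widehat\xi$, so it minimizes $\|(\lambda I-G)\widehat\xi\|_2$ over $\lambda\in\R$. Also $\alpha_k^{-1}\ge1-\sqrt{q/s}\ge1/2$, by \eqref{eq:rip} applied to $\tau_k$. Since $|S|\le2q\le s$,
\[
\|f_J\|_2\le\|f_S\|_2=\alpha_k\|(\alpha_k^{-1}I-G)\widehat\xi\|_2
\le2\|(I-G)\widehat\xi\|_2\le2\sqrt{2q/s}\,\|\xi_k\|_2\le3\sqrt q\,y_k .
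\]
Let $v_k$ agree with $f$ on $J$ and vanish elsewhere, and let $u_k=f-v_k$. Then $\|u_k\|_\infty\le\|f_J\|_2/\sqrt q\le3y_k$. The bound on $v_k$ follows from $\sqrt q\le\sqrt s\,y_k$.

\emph{Step 3: squaring along the tree.} Assume the hypothesis of (ii). Let $k<K$ and $j=\pi(k)\ge0$. For every $i$ we have $|r_j^{(i)}-\xi_j^{(i)}|\le t_jw_i$, and $|r_l^{(i)}-\xi_l^{(i)}|\le|r_l^{(i)}|$ for every $l$. Iterating \eqref{eq:split} gives
\[
|r_k^{(i)}|\le t_jw_i+3T\varepsilon+\sum_{l=j}^{k-1}|v_l^{(i)}| .
\]
Let $i\in\tau_k$, so that $|r_k^{(i)}|\ge t_kw_i>1$. Since $t_j\le e^{-2g}t_k\le(1-g)t_k$, the first term on the right is at most $(1-g)|r_k^{(i)}|$. The second equals $g/4$, which is less than $\frac g2|r_k^{(i)}|$. Therefore $\frac g2|\xi_k^{(i)}|\le\sum_{l=j}^{k-1}|v_l^{(i)}|$ for all $i$. Taking Euclidean norms and using \eqref{eq:split},
\[
y_k\le\frac{6T}{g}\max_{j\le l<k}y_l^2=\frac1{2\varepsilon}\max_{j\le l<k}y_l^2 .
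\]
Thus the numbers $z_l=y_l/(2\varepsilon)<1/2$ satisfy $z_k\le\max_{j\le l<k}z_l^2$. By \eqref{eq:tree}, every $l\in[j,k)$ has depth at least $\operatorname{depth}(k)-1$. Induction on $k$ now yields
\[
z_k\le2^{-2^{\operatorname{depth}(k)-1}}\qquad(0\le k<K),
\]
the case of depth $1$ being the bound $z_k<1/2$. On the other hand, $z_k\ge y_k>m^{-1/2}$ by \eqref{eq:y}. Hence $2^{\operatorname{depth}(k)}<\log_2m$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Assume $E_0>0$, and put $R=\frac12\ln m$ and $\mathcal I=[\ln t_*,\ln t_*+R]$.

\emph{The deterministic rule.} Consider a cycle of length $K\le T$, numbered from $0$, and suppose that $E_K>(1-\gamma)E_0$. Since $\pi(k)$ is $k-1$ or an ancestor of $k-1$, the rule ensures that $X_k-X_{\pi(k)}\ge\Delta/(d+1)\ge2g$ whenever $\pi(k)\ge0$. By Lemma \ref{lem:slow}, all $X_k$ lie in $\mathcal I$ and all depths are at most $d$. The cycle therefore has length $K=T$. The children of a node have distinct grid values in $\mathcal I$, so there are at most $1+(d+1)R/\Delta\le B$ of them. This gives $T\le B+\dots+B^d\le2B^d$, a contradiction. Hence every cycle contracts the squared error by the factor $1-\gamma$, and $E_k\le(1-\gamma)^{\lfloor k/T\rfloor}E_0$.

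\emph{The random rule.} Let $\mathcal F_k$ be generated by $U_0,\dots,U_k$, with $\mathcal F_{-1}$ trivial. We have $X_k=a_k+\Delta\ln U_k$, where $a_k=\ln(\eta^{1/p}M_k)$ is $\mathcal F_{k-1}$-measurable. If $r_k=0$, define $X_k$ by this formula with $a_k=0$. Then
\[
\Pb(X_k<x\mid\mathcal F_{k-1})=\min\{1,e^{(x-a_k)/\Delta}\}.
\]
Consequently the conditional density of $X_k$ is at most $1/\Delta$, and for every $\mathcal F_{k-1}$-measurable $Y$,
\begin{equation}\label{eq:overshoot}
\Pb(X_k<Y\mid\mathcal F_{k-1})\le e\,\Pb(X_k<Y-\Delta\mid\mathcal F_{k-1}).
\end{equation}
The density bound gives
\begin{equation}\label{eq:ties}
\Pb\bigl(0\le X_k-X_j<2g\text{ for some }0\le j<k<T\bigr)\le\frac{T^2}{2}\cdot\frac{2g}{\Delta}=\frac14 .
\end{equation}

Let $\zeta\le\infty$ be the first $k$ with $X_k\notin\mathcal I$. Fix $j\ge-1$, and put $Y_k=\min_{j<l<k}X_l$ for $k\ge j+2$. By \eqref{eq:tree}, a child $k$ of $j$ with $j+2\le k<\zeta$ satisfies $Y_k\in\mathcal I$ and $X_k<Y_k$. The event $\{Y_k\in\mathcal I,\ X_k<Y_k-\Delta\}$ occurs for at most $1+R/\Delta$ indices $k$, because $(Y_k)$ is nonincreasing and drops by more than $\Delta$ after each occurrence. Multiply \eqref{eq:overshoot}, with $Y=Y_k$, by the indicator of $\{Y_k\in\mathcal I\}$ and sum over $k$. Allowing also for the possible child $j+1$, we obtain
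\[
\Ex\bigl[\#\{k<\zeta:\pi(k)=j\}\mid\mathcal F_j\bigr]\le1+e(1+R/\Delta)\le B .
\]
Let $N_i$ be the number of nodes $k<\zeta$ of depth $i$, so that $N_0=1$. The depth of $j$ and the event $\{j<\zeta\}$ are $\mathcal F_j$-measurable. Summing over $j$ therefore gives $\Ex N_{i+1}\le B\,\Ex N_i$. By Markov's inequality,
\begin{equation}\label{eq:count}
\Pb(N_1+\dots+N_d\ge T)\le\frac{2B^d}{T}=\frac14 .
\end{equation}

If $E_T>(1-\gamma)E_0$ and the event in \eqref{eq:ties} does not occur, Lemma \ref{lem:slow} shows that the event in \eqref{eq:count} occurs. Hence $E_T\le(1-\gamma)E_0$ with probability at least $1/2$. Since $E_k$ never increases, $\Ex E_T\le(1-\gamma/2)E_0$. Applying this conditionally to successive groups of $T$ steps gives $\Ex E_k\le(1-\gamma/2)^{\lfloor k/T\rfloor}E_0$.

For both rules it follows that $\Ex E_k\le2e^{-\gamma k/(2T)}E_0$, which is \eqref{eq:multi}. Finally, \eqref{eq:const} gives $Q=16\cdot48^2\,T^7/\Delta^2$ and $\ln T=\ln8+d\ln B$, which imply \eqref{eq:Q}.
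\end{proof}

Random mixing of the equations, used for block Kaczmarz methods by Needell and Tropp \cite{NT}, makes Theorem \ref{thm:multi} applicable to matrices with arbitrary singular values. We use two standard facts from \cite[Sections 4.2, 4.4 and 5.1]{V}. First, there is an absolute constant $c\in(0,1]$ such that a nonnegative $\ell$-Lipschitz function $f$ of a uniform point on the unit sphere of $\R^m$ satisfies
\[
\Pb\bigl(|f-(\Ex f^2)^{1/2}|>u\bigr)\le2\exp(-cmu^2/\ell^2)\qquad(u>0).
\]
Second, the unit sphere of $\R^q$ has a subset $\mathcal N$ of at most $9^q$ points such that $\|H\|_2\le2\max_{v\in\mathcal N}|v^THv|$ for every symmetric $H\in\R^{q\times q}$.

\begin{corollary}\label{cor}
Let $m\ge16$ and $p=2$, let $A$ be arbitrary, and let $V$ be a Haar distributed orthogonal $m\times m$ matrix. With probability at least $1-1/m$ over $V$, the following holds simultaneously for all consistent $b$ and all $x_0$ in the column space of $A^T$. Algorithm \ref{alg}, applied to $VAx=Vb$ with either rule, satisfies
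\[
\Ex E_k\le2\exp\Bigl(-\frac{k}{C'Q\ln m}\cdot\frac{\mu}{L}\Bigr)E_0\qquad(k\ge0),
\]
where $C'$ is an absolute constant and the expectation is over the $U_k$ only.
\end{corollary}

\begin{proof}
Scale $A$ so that $\|A\|_F^2=m$, whence $1\le L\le m$. The matrix $VA$ has the same singular values and row space as $A$, and its rows are almost surely nonzero. Put $s=\lfloor cm/(72L\ln(9m))\rfloor$. If $s<16$, then $m=O(L\ln m)$, and the bound $E_k\le(1-\mu/m)^kE_0$ from Theorem \ref{thm:one} suffices.

Let $s\ge16$. For a fixed unit vector $v\in\R^m$, the quantity $f=\|A^TV^Tv\|_2$ is a $\sqrt L$-Lipschitz function of the uniform point $V^Tv$, and $\Ex f^2=1$. For $q\le s$ take $u=\frac16\sqrt{q/s}$. Then $|f^2-1|\le3u$ except with probability at most $2(9m)^{-2q}$. Apply this to a copy of $\mathcal N$ on each of the at most $m^q$ supports of size $q$. It follows that $VA$ satisfies \eqref{eq:rip} except with probability at most $\sum_{q\ge1}2(9m)^{-q}\le1/m$. The case $|S|=1$ of \eqref{eq:rip} gives $\omega^2\le5/3$. Since $s/m\ge c/(144L\ln(9m))$, Theorem \ref{thm:multi} completes the proof.
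\end{proof}

If $A$ has independent standard Gaussian entries, then $VA$ has the same distribution as $A$, so no mixing is needed. When $m/n$ tends to a positive limit different from $1$, the ratio $L/\mu$ stays bounded with probability tending to one \cite{DS}. For fixed $\delta$, the corollary then gives
\[
\exp\bigl(O((\ln\ln m)^2)\bigr)=m^{o(1)}
\]
iterations per digit, even if $b$ is chosen with knowledge of $A$. By comparison, $\|A\|_F^2/\mu\ge\min\{m,n\}$ for these matrices, and \eqref{eq:apriori} also gives order $m$ iterations when $\eta_k$ is bounded away from zero.

\section{Worst-case examples}\label{sec3}
This section tests the estimates on three families of systems for which the iterates can be determined exactly.

The first example disproves \eqref{eq:old} for every $\eta$ and $p$. For $a>0$, let
\[
A=\begin{pmatrix}1&0\\0&2\\a&-a\end{pmatrix},\qquad x_*=\begin{pmatrix}1\\1\end{pmatrix},\qquad x_0=0 .
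\]
Then $r_0=(1,2,0)^T$, $\tau_0=\{1,2\}$ and $x_*-x_1=\frac1{17}(12,-3)^T$, so neither selected equation is solved. We have $W-W(\tau_0)\le4a^2$, $\mu\ge1$ and $W(\tau_1)/\sigma_{\max}^2(A_{\tau_1})\ge c_p\ge1/2$. Hence $\beta_1\mu\ge\eta^{2/p}/(8a^2)$. For small $a$, the bound \eqref{eq:old} on $E_2$ is negative.

The second example shows that Theorem \ref{thm:one} is sharp along an entire run.

\begin{proposition}\label{prop:one}
Let $\eta_k\equiv\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $p\ge1$ and $K>1$ there are a system and an initial vector such that $E_{k+1}>(1-K\widehat\beta_k\mu)E_k>0$ for all $k$.
\item[(b)] Let $p=2$, let $m\ge20/\eta$ be even, and let $0<\lambda_1\le1/2$ and $2\le\lambda_2\le2/\eta$. There are a system with $m$ unit rows, $\mu=\lambda_1$ and $L=\lambda_2$, and an initial vector, such that $1-E_{k+1}/E_k$ is at most $76$ times the right-hand side of \eqref{eq:apriori} for all $k$.
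\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the same construction. Given $r,r'\in\R^m$ of equal Euclidean norm with $r\ne\pm r'$, let
\[
A=\Bigl[\ \sqrt{\lambda_1}\,\frac{r+r'}{\|r+r'\|_2}\quad\sqrt{\lambda_2}\,\frac{r-r'}{\|r-r'\|_2}\quad F\ \Bigr].
\]
Here certain indices are arranged in disjoint pairs, on each of which both $r$ and $r'$ are constant. The matrix $F$ has one column for each pair. That column has entries $\phi$ and $-\phi$ on the pair and zeros elsewhere, where $\phi>0$ may depend on the pair. The columns of $A$ are orthogonal, so its squared singular values are $\lambda_1$, $\lambda_2$ and the numbers $2\phi^2$. Let $\xi$ and $\xi'$ be the vectors that Algorithm \ref{alg} forms from the residuals $r$ and $r'$. The two rows of a pair are selected together, so $F^T\xi=F^T\xi'=0$. We shall arrange that
\begin{equation}\label{eq:orth}
\xi^Tr'=(\xi')^Tr=0 .
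\end{equation}

Put $u=\|r+r'\|_2/(2\sqrt{\lambda_1})$ and $v=\|r-r'\|_2/(2\sqrt{\lambda_2})$. The vectors $z=(u,v,0,\dots,0)^T$ and $z'=(u,-v,0,\dots,0)^T$ satisfy $Az=r$ and $Az'=r'$. The nonzero vector $A^T\xi$ lies in the plane of the first two coordinates and is orthogonal to $z'$ by \eqref{eq:orth}. Hence one step maps the error $z$ to its projection $\rho z'$ on the line through $z'$, where $\rho=(u^2-v^2)/(u^2+v^2)$. In the same way $z'$ is mapped to $\rho z$. The iteration is homogeneous in the error, so the choice $x_*-x_0=z$ gives $E_{k+1}=\rho^2E_k$ for all $k$, with
\begin{equation}\label{eq:rho}
1-\rho^2\le\frac{4v^2}{u^2}=\frac{4\lambda_1}{\lambda_2}\cdot\frac{\|r-r'\|_2^2}{\|r+r'\|_2^2}.
\end{equation}
Write $\theta=\eta^{1/p}$.

(a) Choose $t\in(0,\theta)$ with $Kt^2>\theta^2$. Let $m$ be even and large, and take
\[
\lambda_1=1,\quad\lambda_2=2,\quad r=(1,0,t,\dots,t)^T,\quad r'=(0,1,t,\dots,t)^T .
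\]
Pair the last $m-2$ indices. With $D=2+4t^2(m-2)$, the first two rows of $A$ are $(D^{-1/2},\pm1,0,\dots,0)$. The nonzero entries of every other row are $2tD^{-1/2}$ and $\pm\phi$. Choose $\phi$ so that all $w_i$ are equal. Then $\phi\to1$ as $m\to\infty$, so $\mu=1$ for large $m$. The blocks are $\{1\}$ and $\{2\}$, and \eqref{eq:orth} holds. As $m\to\infty$,
\[
\widehat\beta_k\mu=\frac{\theta^{-2}}{(m-1+\theta^{-2})(1+1/D)}\sim\frac1{\theta^2m},
\qquad 1-\rho^2\le\frac4D\sim\frac1{t^2m}.
\]
This proves (a).

(b) Let $q=\lfloor1/\eta\rfloor+1$, so that $1<q\eta\le2$, and let $\theta'=1/(q\theta)<\theta$. Pair all the indices. Let $(r^{(i)},r'^{(i)})$ equal $(1,1)$ on one pair, $(\theta,-\theta')$ on $q$ pairs, $(-\theta',\theta)$ on $q$ pairs, and $(\theta/\sqrt2,\theta/\sqrt2)$ on the rest. Since $4q+2\le m/2$,
\[
\|r+r'\|_2^2\ge8+\eta m\ge28,\qquad \|r-r'\|_2^2=4\Bigl(q\eta+2+\frac1{q\eta}\Bigr)\le18 .
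\]
The squared entries of the first column of $A$ are at most $1/14$, and those of the second are at most $\lambda_2/(4q)\le1/2$. Choose each $\phi$ to make its two rows unit vectors. Then $2\phi^2\in[6/7,2]$, so $\mu=\lambda_1$ and $L=\lambda_2$. The selected entries are those equal to $1$ or $\theta$, and both products in \eqref{eq:orth} equal $2(1-q\theta\theta')=0$. By \eqref{eq:rho}, $1-\rho^2\le72\mu/(L\eta m)$. The right-hand side of \eqref{eq:apriori} equals
\[
\frac\mu L\cdot\frac{L+\eta^{-1}-1}{m+\eta^{-1}-1}\ge\frac{\mu}{1.05\,L\eta m},
\]
and $72\cdot1.05<76$.
\end{proof}

The third example shows that a loss of the size \eqref{eq:Q} is unavoidable. It applies to every way of choosing parameters that are not extremely small, including constant and adaptive choices.

\begin{proposition}\label{prop:multi}
Let $p=2$, let $\ell\ge2$ be an integer, and put $\Lambda=2^{\ell^2}$ and $m=2^{4^{\ell+1}\ell^3}$. There is an $m\times m$ matrix with unit rows that satisfies \eqref{eq:rip} with $s=m$ and has $1/2\le\mu\le L\le3/2$, together with a nonzero initial error, such that
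\[
E_\Lambda\ge E_0/2\qquad\text{whenever }\eta_k>\Lambda^{-2}\text{ for all }k<\Lambda .
\]
\end{proposition}

\begin{proof}
Put $q=2^\ell$ and $P=\Lambda^{2q\ell}$, so that $m=P^{2^{\ell+1}}$. The integers $n_i=mP^{1-2^{i+1}}$, $0\le i\le\ell$, satisfy
\[
n_0=\frac mP,\qquad\frac{n_{i+1}}{n_i}\le P^{-2},\qquad\frac{n_{i+1}}{n_i^2}=\frac1{Pm}.
\]
Take a complete $q$-ary tree of height $\ell$. It has between $\Lambda=q^\ell$ and $2\Lambda$ nodes. Assign to each node $v$ of depth $i$ a set $I_v\subseteq[m]$ of $n_i$ indices, all these sets being disjoint. They use at most $2\Lambda m/P\le m/2$ indices. Call the remaining $N\ge m/2$ indices free.

Define a symmetric matrix $H$ as follows. If $v$ has depth $i$ and $v'$ is its $j$-th child, $1\le j\le q$, all entries of $H$ in $I_v\times I_{v'}$ and $I_{v'}\times I_v$ equal $\Lambda^j/n_i$. All other entries vanish. Counting each symmetric pair of entries from the side of the parent, we find that every principal submatrix satisfies
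\[
\|H_{S,S}\|_2^2\le\|H_{S,S}\|_F^2\le2|S|\,q\Lambda^{2q}\max_i\frac{n_{i+1}}{n_i^2}
=\frac{2q\Lambda^{2q}}{P}\cdot\frac{|S|}{m}\le\frac{|S|}{4m}.
\]
Hence $A=(I-H)^{1/2}$ has all the stated properties. Choose the initial error so that $r_0$ equals $\Lambda$ on the index set of the root, $1$ on the free indices, and $0$ elsewhere.

Give the root the value $\Lambda$, and give the $j$-th child of a node of value $\psi$ the value $\Lambda^j\psi$. All values are powers of $\Lambda$ in $[\Lambda,\Lambda^{q\ell+1}]$. Call a node \emph{processed} once its index set has served as a block. Call it \emph{pending} if it is unprocessed and is either the root or a child of a processed node. We show by induction that, as long as a pending node exists:
\begin{itemize}
\item the pending nodes have distinct values, and the residual on each of them equals its value;
\item the residual on a processed node with $j$ processed children lies in $[0,j/q]$;
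\item the residual is $0$ on all other nodes and $1$ on the free indices.
\end{itemize}
These statements hold initially. Let $v$ be the pending node of largest value $\psi$. Since $t_k>\psi/\Lambda\ge1$, the block is exactly $I_v$. The rows in $I_v$ are orthonormal, so $\alpha_k=1$ and $r_{k+1}=r_k-\xi_k+H\xi_k$. The residual on $I_v$ becomes zero. The $j$-th child of $v$, if present, receives $\Lambda^j\psi$, which exceeds every previously pending value. The parent of $v$, if present, receives a nonnegative amount of at most $\Lambda^q\psi P^{-2}\le1/q$. Nothing else changes, which completes the induction.

Each step thus processes one node, and the residual on the free indices is still $1$ after $\Lambda$ steps. Now $E_k=r_k^T(I-H)^{-1}r_k$, and $H$ vanishes on the free rows and columns. Therefore $E_\Lambda\ge N$, whereas $E_0\le N+2\Lambda^2m/P\le2N$.
\end{proof}

Fix $\eta$ and $\delta$, and let $\ell$ be large. The deterministic rule always satisfies the condition on $\eta_k$ in Proposition \ref{prop:multi}. The random rule violates it with probability at most $1/(\eta\Lambda)$, because $\eta_k\ge\eta U_k$. In both cases $\Ex E_\Lambda\ge E_0/4$. Since $s=m$, $\omega=1$ and $\mu\ge1/2$, any number $Q$ for which \eqref{eq:multi} holds on this system must satisfy
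\[
Q\ge\frac{\Lambda}{2\ln8}=2^{(1/4-o(1))(\log_2\log_2m)^2}.
\]
Hence, for $p=2$ and fixed $\eta$ and $\delta$, the bound \eqref{eq:Q} is optimal up to the constant in the exponent.

\section{Conclusions}\label{sec4}
The convergence estimate of \cite{XYZ} has been replaced, for the same method and the same systems, by a sharp estimate that improves as the greedy parameter decreases. Under a restricted isometry condition of order $s$ and with comparable weights, a slight variation of the parameter improves the single-row rate by the factor $s\exp(-O((\ln\ln m)^2))$, and the order of this exponent cannot be reduced. In particular, the method then needs only $m^{o(1)}$ iterations per digit on rectangular Gaussian systems. The multi-step theorem is asymptotic: its constants are far too large to predict iteration counts at practical sizes, and it makes no assertion about an exactly constant parameter.

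\end{document}
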